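# A Critical Radius for Density Clustering by Personalized PageRank in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Green, Balakrishnan and Tibshirani showed that Personalized PageRank (PPR) on an $r$-neighborhood graph separates a density cluster from all others when the surrounding density valley is very deep. Their condition on its relative height $\varepsilon$ carries a factor $r^d$. We determine how far this can be relaxed when the dimension $d$ is large, for radii up to the width of the valley. Suppose the thickened cluster is a union of balls of radius $R$. We construct a density on which recovery fails, for every seed, teleportation parameter and sweep cut, once $\varepsilon$ exceeds $(1-r^2/4R^2)^{d/2}$ by a polynomial factor. We prove a matching recovery theorem for convex clusters with polynomially bounded aspect ratio and density ratio, provided the other clusters have wide buffers and $r$ is not too small. For such a class, when $\log d\ll\log(1/\varepsilon)\ll d$, the critical radius is $R\sqrt{8\log(1/\varepsilon)/d}$. On the example PPR then needs $e^{O(d)}(d/\log(1/\varepsilon))^{d/2}$ samples, whereas robust single linkage needs only $e^{O(d)}$.

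## 1 Introduction

To cluster a sample with PPR, one joins points at distance at most $r$, runs a random walk with restarts from a seed, and thresholds the resulting scores. If $r$ is too small for the sample, the graph falls apart. The required sample size therefore scales like $r^{-d}$, and it matters how large $r$ can be.

Our starting point is the draft [1] of the consistency proof that later appeared in Green et al. [2]. It thickens a density cluster by a margin $\sigma$, allows any $r<\sigma$, and bounds the PPR vector entry by entry. Its degree estimate [1, Lemma 4] says that each point of the thickened cluster keeps half of a full ball of neighbors inside it. This fails in high dimension. At the boundary of a ball of radius $R$, the fraction kept is, up to a factor $2d$,

$$q(r):=\Big(1-\frac{r^2}{4R^2}\Big)^{d/2}.$$

One might hope that this affects only the proof, since a walk that leaves the cluster could still rank the points correctly. We show that $q(r)$ is a real threshold for the algorithm. The lower bound turns the *soakage* vector of [1], which was introduced to bound PPR from above outside the cluster, into a necessary condition on every sweep cut.

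## 2 Background and related work

### 2.1 PPR and sweep cuts

Let $X$ consist of $n\ge2$ independent points from a distribution $\mathbb P$ with density $f$ on $\mathbb R^d$. The unweighted graph $G_{n,r}$ joins distinct points at distance at most $r$. Write $A$ and $D$ for its adjacency and degree matrices, $\mathrm{vol}(X)$ for the sum of its degrees, and $W=D^{-1}A$. The walk stays put at an isolated vertex. For a seed $v\in X$ and $\alpha\in(0,1)$, the PPR vector solves

$$p_v=\alpha e_v+(1-\alpha)p_vW.$$

Using the lazy walk only reparametrizes $\alpha$. A *sweep cut* is a set $\{u:p_v(u)>\beta\deg(u)\}$ (normalized) or $\{u:p_v(u)>\beta\}$ (unnormalized), with $\beta\ge0$. Our results cover both kinds.

### 2.2 Recovery of density clusters

The density clusters at a given level are the connected components of the corresponding upper level set of $f$. For $Z\subseteq\mathbb R^d$, put $Z[X]=Z\cap X$ and $Z_s=Z+B(0,s)$. Let $\nu$ be Lebesgue measure and $\nu_d=\nu(B(0,1))$. As in [2], a set $\widehat C\subseteq X$ *recovers* the cluster $\mathcal C$ if

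$$\mathcal C[X]\subseteq\widehat C\quad\text{and}\quad \widehat C\cap\mathcal C'[X]=\emptyset\ \text{ for every other cluster }\mathcal C'\text{ at that level}.$$

### 2.3 Related work

Zhu et al. [4] bound the mass that PPR leaks from a well-connected set. Building on this, [1] and [2, Theorem 2] prove recovery when a condition number $\kappa(\mathcal C)$ is small; see also the journal version [3]. For a flat valley, $\kappa(\mathcal C)$ is proportional to $\varepsilon$, and the bound required of it is at most of order $(r/\sigma)^d$. In [2] the radius is also restricted to $r\le\sigma/(2d)$. The negative result of [2] concerns ill-conditioned planar rectangles, one value of $\alpha$, and the sweep cut of least normalized cut. It does not address dimension or sample size.

Chaudhuri et al. [5] show that robust single linkage needs only $2^d\,\mathrm{poly}(d,\log n)$ points per $\sigma$-ball. The closest precedent we know for our sample size bound is due to Balakrishnan et al. [6]. There the curvature of a supporting manifold forces robust single linkage to use radii of order $d^{-1/2}$. Our example is full-dimensional, and robust single linkage handles it with a radius of constant order.

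The scale $d^{-1/2}$ is classical for the ball walk. Our population mixing argument is the standard one of Lovász and Simonovits [7] and Kannan et al. [8]. We transfer it to the sample by decoupling and two matrix concentration steps, a scheme also used by Fernandez and Zhu [9]. The loop-erasure formula and the facts on effective resistance that we use are standard [11, 12].

### 2.4 Summary of results

1. Theorem 1 gives recovery of a convex cluster from every seed. When the other clusters have wide buffers, it replaces the factor $r^d$ by $q(r)$.
2. Theorem 2, our main result, shows that $q(r)$ cannot be improved by more than a polynomial factor. It covers sparse and dense graphs alike, and allows the tuning parameters to depend on the data.
3. Corollary 1 deduces the critical radius, with its constant, and the sample size.

We treat exact recovery, unweighted graphs and radii $r\le\sigma$. We make no claim about other kernels or about approximate recovery.

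## 3 Main results

### 3.1 Preliminaries

We use the following conditions on a cluster $\mathcal C$.

- **(A1)** *Shape and density.* $\mathcal C$ is compact and convex. The set $\mathcal C_\sigma$ has diameter at most $\rho$ and is a union of closed balls of radius $R\ge\sigma$. On it, $\lambda\le f\le\Lambda$.
- **(A2)** *Valley.* $f\le\varepsilon\lambda$ on $\mathcal C_{2\sigma}\setminus\mathcal C_\sigma$, where $0<\varepsilon<1$.
- **(A3)** *Other clusters.* For every other cluster $\mathcal C'$, the buffer $\mathcal C'_w$ is disjoint from $\mathcal C_\sigma$, and $\lambda\le f\le\Lambda$ on it.

One may always take $R=\sigma$. Let $\Delta(r)=n\lambda\nu_dr^d$ be the expected number of points in an $r$-ball at density $\lambda$.

### 3.2 Cluster recovery

**Theorem 1.** *There are universal constants $K,d_0$ with the following property. Let $d\ge d_0$ and $\delta\in(0,1]$, assume (A1)–(A3), and put $\Gamma=d\Lambda\rho/(\lambda r)$. Suppose that*

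$$Kw\sqrt{\frac{\log\Gamma}{d}}\le r\le\min\Big\{\sigma,\frac{\delta w}4\Big\},\tag{1}$$

$$\varepsilon\le\Gamma^{-K}\,q(r)\,\min\Big\{1,\frac{\nu_d(\delta w/7)^d}{\nu(\mathcal C_\sigma)}\Big\},\tag{2}$$

$$\Delta(r)\ge\varepsilon^{-2}e^{\delta d}\log n.\tag{3}$$

*Take $\alpha=\Gamma^{-6}$. With probability at least $1-1/n$, for every seed $v\in\mathcal C_\sigma[X]$, some normalized sweep cut and some unnormalized sweep cut recover $\mathcal C$.*

### 3.3 Negative result

Fix $\sigma=1$, $R\in(1,2]$ and $w\ge1$, and put $R'=R+w+2$. Let $T(x)$ be the distance from $x$ to the segment $[-d^2,d^2]\times\{0\}^{d-1}$. For $\varepsilon\in(0,1)$ define

$$f(x)=\lambda\cdot\begin{cases}2&T(x)\le R-1,\\ \varepsilon&R<T(x)\le R+1,\\ d^4&R'\le T(x)\le R'+3,\\ 1&\text{at all other points with }T(x)\le R'+w+3,\\0&\text{otherwise,}\end{cases}\tag{4}$$

where $\lambda$ normalizes $f$. At level $2\lambda$ there are two clusters, the rod $\mathcal C=\{T\le R-1\}$ and the shell $\mathcal C'=\{R'\le T\le R'+3\}$. Conditions (A1)–(A3) hold with $\Lambda=d^4\lambda$ and $\rho=2d^2+2R$. The factor $d^4$ serves only to handle unnormalized sweep cuts.

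Since $\nu(\{T\le t\})=\nu_dt^d+2d^2\nu_{d-1}t^{d-1}$, we have

$$e^{-O(d)}\le\lambda\nu_d\le1,\qquad \mathbb P(\mathcal C)\ge e^{-O(d)}.\tag{5}$$

For this density, constants in $O(\cdot)$ depend only on $R$ and $w$.

**Theorem 2.** *There are $K,d_0$, depending only on $R$ and $w$, with the following property. Let $d\ge d_0$, let $f$ be given by (4), and let $n\ge d/\mathbb P(\mathcal C)$. With probability at least $1-9/d$, no sweep cut recovers $\mathcal C$, simultaneously for all seeds $v\in X$, all $\alpha\in(0,1)$, and all $r\le\sigma$ such that*

$$\varepsilon\ge d^K q(r)\qquad\text{or}\qquad\Delta(r)\le1/d.$$

Some lower bound on $n$ is needed, because recovery is trivial when $\mathcal C[X]$ is empty. There is no upper bound on $n$.

### 3.4 Comparison of the two bounds

Fix $\delta\in(0,1]$, $\sigma=1$, $R\in(1,2]$ and $w=8R/\delta$. Let $\mathcal F_d$ be the class of densities with a marked cluster that satisfy (A1)–(A3) with these parameters and with

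$$\Lambda/\lambda\le d^4,\qquad\rho\le3d^2,\qquad\nu(\mathcal C_\sigma)\le\nu_d(8R/7)^d.$$

For large $d$ this class contains (4). On it the minimum in (2) equals one, and $\Gamma$ is polynomial in $d$ for the radii in (1). For those radii, the largest valley height that guarantees recovery from large samples is therefore $q(r)$, up to a factor $d^{O(1)}$.

**Corollary 1.** *Let $\varepsilon=\varepsilon_d$ satisfy $\log(1/\varepsilon)/\log d\to\infty$ and $\log(1/\varepsilon)/d\to0$. Put*

$$r_*=R\sqrt{\frac{8\log(1/\varepsilon)}d},\qquad n_*=\frac1{\lambda\nu_dR^d}\Big(\frac d{8\log(1/\varepsilon)}\Big)^{d/2}.$$

*Say that PPR succeeds or fails when the conclusion of Theorem 1 or Theorem 2 holds, respectively. Fix $0<t<1<t'$. For all large $d$:*

- *(Radius.) At $r=tr_*$, PPR succeeds on every member of $\mathcal F_d$ for all sufficiently large $n$. On (4), it fails for all $r\in[t'r_*,\sigma]$, for each $n\ge d/\mathbb P(\mathcal C)$.*
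- *(Sample size.) If $n/\log n\ge e^{2\delta d}n_*$, PPR succeeds on every member of $\mathcal F_d$ at $r=e^{-\delta/2}r_*$. On (4), if $d/\mathbb P(\mathcal C)\le n\le e^{-\delta d}n_*$, it fails for all $r\le\sigma$.*

*Remark 1.* The example is statistically much easier than this. For $\varepsilon<1/2$, its two clusters are $(1/3,1/2)$-separated in the sense of [5], with separator $\{T=R+1/2\}$. By the main theorem of [5], robust single linkage separates them with any fixed confidence once $n\lambda\nu_d\ge C6^dd\log n$. By (5), this takes only $e^{O(d)}$ samples.

*Remark 2.* The lower bound does not need $\varepsilon\to0$. If $\varepsilon<d^Kq(r)$, then $r^2<8R^2\log(d^K/\varepsilon)/d$. Also $\Delta(r)\le nr^d$ by (5). So for constant or polynomially small $\varepsilon$, PPR fails on (4) at every $r\le\sigma$ whenever $d/\mathbb P(\mathcal C)\le n\le(cd/\log d)^{d/2}$, for a suitable $c>0$.

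## A Proofs

Throughout, $d$ is large and $c$ denotes a small positive constant. Write $\gamma=1-\alpha$ and $h(u)=p_v(u)/\deg(u)$, with $h=0$ at isolated vertices. For a non-isolated seed,

$$(D-\gamma A)h=\alpha e_v.\tag{A.1}$$

Thus, away from $v$, the value of $h$ is $\gamma$ times its average over the neighbors.

### A.1 Two lemmas on Euclidean balls

**Lemma 1.** *Under (A1), for $x\in\mathcal C_\sigma$ and $r\le\sigma$, we have $\nu(B(x,r)\cap\mathcal C_\sigma)\ge q(r)\nu_dr^d/(2d)$.*

*Proof.* The point $x$ lies in an $R$-ball contained in $\mathcal C_\sigma$. The intersection of that ball with $B(x,r)$ is smallest when $x$ is on its boundary. It then contains a double cone of total height $r$ over a $(d-1)$-ball of radius $r\sqrt{1-r^2/4R^2}$. Now use $\nu_{d-1}\ge\nu_d/2$. □

This last intersection lies in a $d$-ball of radius $r\sqrt{1-r^2/4R^2}$, which gives the matching upper bound mentioned in the introduction.

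Let $Q\psi(x)$ be the average of $\psi$ over $B(x,r)$. The next lemma supplies one test function for each theorem.

**Lemma 2.**

*(a) Let $r\le a\le w/4$, $m=(d-2)/2$, and $\psi(x)=(a^2+\|x\|^2)^{-m}e^{m\|x\|^2/2w^2}$. For $\|x\|\le w/2$,*

$$Q\psi(x)\le d^2e^{-mr^2/4w^2}\psi(x).$$

*(b) Let $r\le1<R\le2$, $a^2=R^2-r^2/2$, $m=(d-3)/2$, and $\psi(x)=(a^2+\|x'\|^2)^{-m}$, where $x=(x_1,x')$. Then*

$$Q\psi(x)\le\begin{cases}2d^2q(r)\,\psi(x)&\text{if }\|x'\|\le R,\\ d^2e^{-cdr^2}\psi(x)&\text{if }\|x'\|\le R'+1,\end{cases}$$

*where $c>0$ depends only on $R'$.*

*Proof.* In case (a) put $x'=x$. In both cases $x'\in\mathbb R^k$ with $2m=k-2$, and $\psi(x)=(a^2+y^2)^{-m}e^{mty^2}$, where $y=\|x'\|$ and $t\in\{1/(2w^2),0\}$.

For $\xi\in B(0,r)$, write $\xi'=-\zeta r\,x'/y+z$ with $z\perp x'$. (If $y=0$, use any unit vector in place of $x'/y$.) Then $\|z\|^2\le r^2(1-\zeta^2)$.

Integrate over $z$ in polar coordinates. The integrand $\|z\|^{2m}\psi(x+\xi)$ increases with $\|z\|$, so we may bound it by its value at $\|z\|^2=r^2(1-\zeta^2)$. The variables $\zeta r$, $\|z\|$ and, in case (b), $\xi_1$ range over a box of volume $2r^2$ or $4r^3$. The resulting constants, $2(d-1)\nu_{d-1}/\nu_d$ and $4(d-2)\nu_{d-2}/\nu_d$, are at most $d^2$. With $s=a^2+y^2$ and $J=r^2-2yr\zeta$, this gives

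$$\frac{Q\psi(x)}{\psi(x)}\le d^2\max_{|\zeta|\le1}\big(F(\zeta)e^{tJ}\big)^m,\qquad F(\zeta)=\frac{(1-\zeta^2)s}{s+J}=1-\frac{a^2\zeta^2+(r-y\zeta)^2}{s+J}.\tag{A.2}$$

Note that $0<s+J\le a^2+(y+r)^2$.

In case (a), $s+J\le w^2$. Put $j=r-y\zeta$, so that $J=2rj-r^2$. Then

$$Fe^{tJ}\le\exp\Big(\frac{-j^2+rj-r^2/2}{w^2}\Big)\le e^{-r^2/4w^2}.$$

In case (b), $a^2\zeta^2+(r-y\zeta)^2\ge r^2a^2/s$ and $a^2\in[1/2,4]$. Hence $F\le1-cr^2$ for $y\le R'+1$, which proves the second bound.

For the first bound, put $\kappa=1-r^2/4R^2\ge3/4$. The inequality $F\le\kappa$ is equivalent to

$$s\zeta^2-2\kappa yr\zeta+\kappa r^2-\frac{sr^2}{4R^2}\ge0.$$

This holds for all $\zeta$ if $\kappa s-s^2/4R^2-\kappa^2y^2\ge0$. Let $j=R^2-y^2\in[0,R^2]$, so that $s=2R^2\kappa-j$. The last expression then equals $j(\kappa^2-j/4R^2)$, which is nonnegative. Finally, $\kappa^m\le2q(r)$. □

### A.2 Proof of Theorem 1

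Write $H=\Lambda/\lambda$, $\Delta=\Delta(r)$ and $q=q(r)$. Tildes refer to the subgraph induced on $\mathcal C_\sigma[X]$, which has $N$ vertices and total degree $\widetilde V$. The proof has four steps.

1. Bound the degrees and the probability of leaving $\mathcal C_\sigma$ in one step.
2. Show that the induced subgraph has a spectral gap that does not depend on $q$.
3. Deduce a lower bound on $h$ over $\mathcal C_\sigma[X]$.
4. Use Lemma 2(a) to show that the leaked mass cannot concentrate near a point of another cluster.

**Step 1.** By (2) and (3), $q\Delta/(4d)\ge\varepsilon\Delta\ge\Gamma^K\log n$. Lemma 1 and Chernoff bounds give the following with probability at least $1-n^{-5}$.

- Each $x\in\mathcal C_\sigma[X]$ has at least $q\Delta/(8d)$ neighbors inside $\mathcal C_\sigma$, at most $2\varepsilon\Delta$ outside it, and at most $2H\Delta$ in total.
- Each vertex in $\mathcal C$, or within $w-r$ of another cluster, has degree in $[\Delta/4,2H\Delta]$.
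- $N$ is within a factor $2$ of $n\mathbb P(\mathcal C_\sigma)$.

Consequently a step from $\mathcal C_\sigma[X]$ leaves that set with probability at most $\eta:=16d\varepsilon/q\le\alpha$. Moreover,

$$\widetilde V\le4H^2\Delta^2\frac{\nu(\mathcal C_\sigma)}{\nu_dr^d}.\tag{A.3}$$

**Step 2.** We use the following lemma, whose proof comes after Step 4.

**Lemma 3.** *With probability at least $1-n^{-4}$, all eigenvalues of $\widetilde W$ but one have modulus at most $1-c\Gamma^{-2}$.*

Let $\widetilde\pi$ be the stationary distribution of $\widetilde W$. After one step from any vertex, the density of the walk with respect to $\widetilde\pi$ has squared $L^2(\widetilde\pi)$ norm at most $\widetilde V(8d/q\Delta)^2\le\Gamma^d$. By reversibility and Cauchy–Schwarz,

$$\big|\widetilde W^t(v,u)/\widetilde\pi(u)-1\big|\le(1-c\Gamma^{-2})^{t-2}\Gamma^d\le\tfrac12\qquad\text{for }t\ge\Gamma^5.$$

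**Step 3.** On $\mathcal C_\sigma[X]$ we have $W\ge(1-\eta)\widetilde W$ entrywise. So for $u,v\in\mathcal C_\sigma[X]$,

$$p_v(u)\ge\alpha\sum_{t\ge\Gamma^5}(1-2\alpha)^t\frac{\widetilde\pi(u)}2\ge\frac{\widetilde\pi(u)}5,\qquad\text{hence}\qquad h(u)\ge\frac1{6\widetilde V}.\tag{A.4}$$

The walk leaves $\mathcal C_\sigma$ within $t$ steps with probability at most $t\eta$. The total mass of $p_v$ outside $\mathcal C_\sigma$ is therefore at most $\eta/\alpha$.

**Step 4.** Let $u'\in\mathcal C'[X]$, and take it as the origin. Let $\psi$ be as in Lemma 2(a), with $a=r/\delta$. We claim that

$$(W\psi)(x)\le\psi(x)/2\qquad\text{for all }x\in X\text{ with }\|x\|\le w/2.\tag{A.5}$$

Condition on $u'$ and $x$, and sum $\psi$ over the remaining sample points in $B(x,r)$. By Lemma 2(a) and (1), the mean of this sum is at most

$$H\Delta d^2e^{-mr^2/4w^2}\psi(x)\le\Delta\psi(x)/100.$$

The function $\log\psi$ is $(m/a)$-Lipschitz on $B(0,w)$, so each term is at most $e^{\delta d/2}\psi(x)$. By (3) and a Chernoff bound, the sum exceeds $\Delta\psi(x)/10$ with probability at most $n^{-10}$. Adding the possible term for $u'$ keeps it below $\Delta\psi(x)/8$. Since $\deg(x)\ge\Delta/4$, a union bound gives (A.5) for all pairs $(u',x)$.

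Let $\phi=\psi\mathbf 1_{B(0,w/2)}$. Since $\phi(v)=0$, the PPR equation gives $\sum_xp_v(x)\phi(x)\le\sum_xp_v(x)(W\phi)(x)$. We bound $W\phi$ in three regions:

- $W\phi\le\phi/2$ on $B(0,w/2)$, by (A.5);
- $W\phi\le(w/4)^{-2m}e^{m/8}$ on the rest of $B(0,w)$, since $r\le w/4$;
- $W\phi=0$ outside $B(0,w)$.

The ball $B(0,w)$ misses $\mathcal C_\sigma$, so it has mass at most $\eta/\alpha$. Hence $\sum_xp_v(x)\phi(x)\le2(\eta/\alpha)(w/4)^{-2m}e^{m/8}$. As $\phi\ge(2a^2)^{-m}$ on $B(0,r)$,

$$\sum_{x\sim u'}p_v(x)\le\frac{2\eta}\alpha\Big(\frac{7r}{\delta w}\Big)^{d-2}.$$

By (A.1) and Step 1, $h(u')$ is at most $16/\Delta^2$ times this sum. Using (A.3), (2) and $w^2/r^2\le d$, we obtain for large $K$

$$\widetilde Vh(u')\le128H^2d\,\frac\eta\alpha\,\frac{\nu(\mathcal C_\sigma)}{\nu_d(\delta w/7)^d}\le\Gamma^{-2}.\tag{A.6}$$

By (A.4) and (A.6), the normalized sweep cut at $\beta=1/(7\widetilde V)$ recovers $\mathcal C$. By the degree bounds, so does the unnormalized cut at $\beta=\Delta/(25\widetilde V)$. None of the events used depends on $v$. □

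*Proof of Lemma 3.* We first treat the population walk with uniform density. Let $P$ move from $x$ to a uniform point of $B_x=B(x,r)\cap\mathcal C_\sigma$. Its reversible distribution $\pi$ has density proportional to $\nu(B_x)$, which is log-concave by Prékopa's theorem.

Suppose $\|x-y\|\le r/(2d)$. By convexity, shrinking $B_x$ about $x$ by the factor $1-1/(2d)$ gives a subset of $B_x\cap B_y$. The same holds with $x$ and $y$ exchanged. So $P(x,\cdot)$ and $P(y,\cdot)$ are within $1/2$ in total variation, and hence so are $P^2(x,\cdot)$ and $P^2(y,\cdot)$.

Given a set $E$ with $\pi(E)\le1/2$, let $E_1\subseteq E$ and $E_2\subseteq E^c$ be the points from which $P^2$ crosses with probability less than $1/4$. Let $E_3$ be the remaining points. Then $\mathrm{dist}(E_1,E_2)\ge r/(2d)$, and the stationary flow out of $E$ is at least $\pi(E_3)/8$. The isoperimetric inequality of [7], for a log-concave distribution on a convex body of diameter at most $\rho$, states that

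$$\pi(E_3)\ge\frac{2\,\mathrm{dist}(E_1,E_2)}\rho\min\{\pi(E_1),\pi(E_2)\}.$$

Either $\pi(E_3)$ or this minimum is at least $\pi(E)/2$. So $P^2$ has conductance at least $r/(16d\rho)$. By Cheeger's inequality, $P$ has norm at most $1-g_0$ on mean-zero functions, where $g_0=c(r/d\rho)^2$. Equivalently, for all $\phi,\chi$,

$$\mathbb E(\phi(Y)-\chi(Y'))^2\ge g_0\big(\mathrm{Var}\,\phi(Y)+\mathrm{Var}\,\chi(Y')\big),$$

where $(Y,Y')$ is uniform on the pairs in $\mathcal C_\sigma$ at distance at most $r$. Reweighting the pair by $f(Y)f(Y')$ preserves this inequality with $g=g_0/H^2=c\Gamma^{-2}$ in place of $g_0$.

Let $\mu$ be $\mathbb P$ conditioned on $\mathcal C_\sigma$. Put $b(x)=\mu(B(x,r))$ and $\phi_0=(b/\int b\,d\mu)^{1/2}$. We have shown that the kernel

$$k(x,y)=\frac{\mathbf 1\{\|x-y\|\le r\}}{\sqrt{b(x)b(y)}}-\phi_0(x)\phi_0(y)$$

has operator norm at most $1-g$ on $L^2(\mu)$.

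We now pass to the sample. Condition on $N\ge n\mathbb P(\mathcal C_\sigma)/2$, so that the points $x_1,\dots,x_N$ of $\mathcal C_\sigma[X]$ are independent with law $\mu$. Let $b_-$ and $b_+$ be the infimum and supremum of $b$ on $\mathcal C_\sigma$. Put $B=6b_+/b_-^2$ and $\theta=g/100$. Lemma 1, (2) and (3) give

$$N/B\ge q^2\Delta/(48d^2H)\ge\Gamma^K\log n.$$

We use Oliveira's inequality [10, Lemma 1]. For $l$ i.i.d. vectors in a separable Hilbert space with $\|Z_i\|^2\le B$ and $\|\mathbb EZ_iZ_i^*\|\le1$, and for $\theta\le1$,

$$\Pr\Big(\Big\|\frac1l\sum_iZ_iZ_i^*-\mathbb EZ_1Z_1^*\Big\|\ge\theta\Big)\le4l^2e^{-l\theta^2/24B}.\tag{A.7}$$

Let $l=\lfloor(1/2+\theta)N\rfloor$. Consider first the $l\times l$ matrix $(k(y_i,z_j))$ formed from two independent samples from $\mu$.

Apply (A.7) to the vectors $k(y_i,\cdot)\in L^2(\mu)$, whose squared norms are at most $1/b_-$. Their Gram matrix then has norm at most $l((1-g)^2+\theta)$.

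Given the $y_i$, the columns $Z_j=l^{-1/2}(k(y_i,z_j))_i$ are i.i.d., and their second moment is that Gram matrix divided by $l$. We have $\|Z_j\|^2\le B$ unless $B(z_j,r)$ contains more than $2lb_+$ of the $y_i$. Replace such columns by zero. This lowers the second moment, and it changes some column with probability at most $le^{-lb_+/3}$. A second application of (A.7) shows that, with probability at least $1-n^{-10}$,

$$\|(k(y_i,z_j))\|\le l\sqrt{(1-g)^2+2\theta}\le l(1-g/2).\tag{A.8}$$

Now let $M$ have entries $k(x_i,x_j)$ off the diagonal and zeros on it. For a uniformly random subset $I$ of the indices, $z^\top Mz=4\,\mathbb E_I\,z_I^\top M_{I,I^c}z_{I^c}$. Since $\|z_I\|\|z_{I^c}\|\le\|z\|^2/2$, it follows that

$$\|M\|\le2\,\mathbb E_I\|M_{I,I^c}\|.$$

Except with probability $n^{-10}$, both $I$ and $I^c$ have at most $l$ elements. In that case (A.8) applies after padding with independent points. We always have $\|M_{I,I^c}\|\le2N/b_-\le n^2$. By Markov's inequality, the exceptional cases contribute at most $1$ to $\mathbb E_I\|M_{I,I^c}\|$, with probability at least $1-n^{-7}$. Then $\|M\|\le(1-g/3)N$.

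The matrix with entries $\mathbf 1\{x_i\sim x_j\}/(N\sqrt{b(x_i)b(x_j)})$ is the sum of $M/N$, a rank-one matrix, and a diagonal matrix of norm at most $\theta$. Its second singular value is thus at most $1-g/3+\theta$. By Chernoff bounds, every internal degree is at least $(1-\theta)Nb(x_i)$ with probability at least $1-n^{-7}$. So the second singular value of $\widetilde D^{-1/2}\widetilde A\widetilde D^{-1/2}$ is at most $(1-g/3+\theta)/(1-\theta)\le1-g/4$. □

### A.3 Proof of Theorem 2

The proof again has four steps.

1. Show, in any graph, that a sweep cut can contain a point only if the walk reaches that point often enough before leaving the cut.
2. Dispose of small radii, and show that at large radii the walk has many routes outward.
3. Bound the total weight of long paths that stay inside the shell.
4. Combine these to show that a sweep cut avoiding the shell cannot contain the far end of the rod.

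**Step 1.** For a set $S$ of non-isolated vertices, let $\mathcal G_S$ be the inverse of the $S\times S$ block of $D-\gamma A$. It is symmetric, and $\mathcal G_S(x,u)$ is the sum of $\gamma^t\prod_{i=0}^t\deg(x_i)^{-1}$ over all walks $x=x_0,\dots,x_t=u$ in $S$. Let $\tau_S$ be the exit time from $S$ of the random walk.

**Lemma 4.** *Let $v$ be non-isolated, let $\beta\ge0$, and suppose $S=\{h>\beta\}$ is nonempty. Then $S$ is connected and contains $v$, and for every $u\in S$,*

$$\mathcal G_S(v,u)>\frac{\mathbb E_v[\gamma^{\tau_S}]}{\mathrm{vol}(X)}.$$

The numerator equals $\gamma\|s\|_1$, where $s$ is the soakage vector of [1] formed with the set $S$.

*Proof.* If a component of $S$ missed $v$, the maximum of $h$ on it would violate (A.1). This proves the first assertion.

Since $h-\beta\le0$ outside $S$, (A.1) gives $(D-\gamma A)_{S,S}(h-\beta)\le\alpha e_v-\alpha\beta\deg$ on $S$. Apply the nonnegative matrix $\mathcal G_S$ and use $\mathcal G_S(u,u)\ge1/\deg(u)$. This yields

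$$0<h(u)-\beta\le\alpha\big(\mathcal G_S(v,u)-\beta\big),\qquad u\in S.$$

Thus $\mathcal G_S(v,u)>\beta$. The same inequality gives

$$1=\sum_x\deg(x)h(x)\le\beta\,\mathrm{vol}(X)+\alpha\sum_{x\in S}\mathcal G_S(v,x)\deg(x)=\beta\,\mathrm{vol}(X)+1-\mathbb E_v[\gamma^{\tau_S}].\qquad□$$

We need two standard facts about $\mathcal G_S$. First, splitting a walk at its last visit to its starting point, and iterating, gives the loop-erasure formula

$$\mathcal G_S(v,u)=\sum_{v=x_0,\dots,x_t=u}\gamma^t\prod_{i=0}^t\mathcal G_{S\setminus\{x_0,\dots,x_{i-1}\}}(x_i,x_i),\tag{A.9}$$

where the sum is over self-avoiding paths in $S$. Second, $\mathcal G_S(x,x)$ is at most its value at $\gamma=1$, which is the effective resistance between $x$ and $X\setminus S$.

**Step 2.** Each end $E_\pm=\{x\in\mathcal C:\pm x_1\ge d^2/2\}$ of the rod has probability at least $\mathbb P(\mathcal C)/4$. With probability at least $1-e^{-cd}$,

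$$|\mathcal C[X]|\ge n\mathbb P(\mathcal C)/2,\qquad|E_\pm[X]|\ge n\mathbb P(\mathcal C)/8\ge e^{-O(d)}n.\tag{A.10}$$

Take the largest $r\le1$ with $\Delta(r)\le1/d$. The expected number of non-isolated vertices in $\mathcal C[X]$ is at most $2n\mathbb P(\mathcal C)/d$. With probability at least $1-8/d$, there are fewer than $n\mathbb P(\mathcal C)/4$ of them. Then $\mathcal C[X]$ has two isolated vertices, at this radius and all smaller ones. One of them is not the seed, and so lies in no sweep cut.

It remains to treat radii with $\Delta(r)>1/d$ and $q(r)\le\varepsilon d^{-K}$. Round $r$ up to the nearest value $r_+=(1+1/d)^{-j}$ with $j\ge0$ an integer. Put $r_-=r_+/(1+1/d)$ and $\Delta=\Delta(r_+)>1/d$. We have

$$\max\{e^{-dr_+^2},(3/4)^{d/2}\}\le q(r_+)\le\varepsilon d^{-K}.$$

Together with (5), this gives

$$dr_+^2\ge K\log d,\qquad\varepsilon\ge e^{-d/6},\qquad n\le\varepsilon\Delta e^{d^2}.\tag{A.11}$$

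In particular, at most $d^2$ values of $r_+$ occur. We fix one and rule out all $r\in[r_-,r_+]$ with failure probability $O(e^{-d})$.

Let $U=\{T<R'+1\}$ and $\Sigma=\{R'+1\le T\le R'+2\}$. Every edge leaving $U$ ends in $\Sigma$, and unit balls centered in $\Sigma$ lie in $\mathcal C'$. For $x\in U$ define

$$f_*(x)=\begin{cases}\varepsilon&T(x)\le R+1,\\1&\text{otherwise,}\end{cases}\qquad\qquad\omega(x)=\frac{d^3}{\Delta f_*(x)}.$$

Call $x$ *rich* if $\omega(x)\le1$, and *poor* otherwise. Call $z$ *outward* from $x$ if $\|z-x\|\le r_-$ and $T(z)^2\ge T(x)^2+r_-^2/4$. By (A.11), any sequence of outward steps leaves $U$ within $d$ steps.

We have $T(x)^2=\|x'\|^2+(|x_1|-d^2)_+^2$. So for $\|\xi\|\le r_-$, the point $x+\xi$ is outward whenever $\xi_1x_1\ge0$, $\langle\xi',x'\rangle\ge0$ and $\|\xi'\|\ge r_-/2$. Such points fill at least a fifth of $B(x,r_-)$, and $f\ge\lambda f_*(x)$ on them. Since $\Delta(r_-)\ge\Delta/e$, Chernoff bounds give the following for all $r\in[r_-,r_+]$.

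- **(i)** Every degree is at most $2d^4\Delta$. Degrees in $\mathcal C[X]$ are at most $d^4\Delta/4$, and degrees in $\Sigma[X]$ are at least $d^4\Delta/4$.
- **(ii)** Every rich vertex $x$ has at least $\Delta f_*(x)/30$ outward neighbors.

Indeed, at a given vertex each statement fails with probability at most $e^{-cy}$, where $y\in\{d^4\Delta,\Delta,\varepsilon\Delta\}$ and $y\ge d^3$. By (A.11), $ne^{-cy}\le ye^{d^2-cy}\le e^{-d}$.

From a rich vertex $x$, move repeatedly to a uniformly chosen outward neighbor until leaving $U$. The function $f_*$ does not decrease along the way, so (ii) gives at least $\Delta f_*(x)/30$ choices at each of at most $d$ steps. The probabilities of traversing the edges define a unit flow of energy at most $30d/(\Delta f_*(x))$. By Thomson's principle,

$$\mathcal G_S(x,x)\le\omega(x)\qquad\text{whenever }x\text{ is rich and }x\in S\subseteq U[X].\tag{A.12}$$

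**Step 3.** Let $Z_t$ be the sum of $\prod_{i=0}^t\omega(x_i)$ over all self-avoiding paths $x_0,\dots,x_t$ of $G_{n,r_+}$ that lie in $U$. We show that, with probability at least $1-e^{-d}$,

$$Z_t\le d^{-t}\qquad\text{for all }t\ge d.\tag{A.13}$$

Let $Q$ be the averaging operator at radius $r_+$, and put $V=d^3\mathbf 1_U\,f/(\lambda f_*)$. Summing over tuples of distinct sample points gives

$$\mathbb EZ_t\le\frac1{\nu_dr_+^d}\int_U\big((VQ)^tV\big)(x)\,dx.$$

Take $\psi$ from Lemma 2(b) at radius $r_+$. On $\mathcal C_\sigma$ we have $V\le2d^3/\varepsilon$ and $\|x'\|\le R$. On the rest of $U$ we have $V\le d^7$ and $\|x'\|\le R'+1$. Hence, for $K$ large,

$$VQ\psi\le\max\Big\{\frac{4d^5q(r_+)}\varepsilon,\ d^9e^{-cdr_+^2}\Big\}\psi\le d^{-2}\psi.$$

The quantities $\sup V$, $\sup_U\psi/\inf_U\psi$ and $\nu(U)/\nu_d$ are all at most $e^{O(d)}$, and $r_+^{-d}\le d^{d/2}$. Therefore $\mathbb EZ_t\le e^{O(d)}d^{d/2-2t}$. Markov's inequality, summed over $t\ge d$, proves (A.13).

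**Step 4.** Assume (A.10), (i), (ii) and (A.13). The rest of the argument is deterministic. Suppose a sweep cut recovers $\mathcal C$, for some $v$, $\alpha$ and $r\in[r_-,r_+]$. Then $v$ is not isolated.

Let $\beta$ be the maximum of $h$ on $\Sigma[X]$, or zero if that set is empty. Then $h>\beta$ on $\mathcal C[X]$. This is immediate for a normalized cut, and follows from (i) for an unnormalized one. By Lemma 4, $S=\{h>\beta\}$ is connected. It contains $\mathcal C[X]$ and misses $\Sigma$, so $v\in S\subseteq U[X]$. Let $E$ be an end of the rod at distance at least $d^2/2$ from $v$.

We first bound the soakage from below. There is a self-avoiding path in $S$ from $v$ to $E[X]$, and it has at least $d^2/2$ edges. Since $Z_d<1$, it meets a rich vertex within $d$ steps. The random walk can follow this path to its first rich vertex and then move outward, leaving $U$ within $2d$ steps in total.

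Each prescribed step from a poor vertex has probability at least $1/(2d^4\Delta)\ge\varepsilon/(2d^7)$, because a poor vertex exists only if $\Delta<d^3/\varepsilon$. From a rich vertex, the step is outward with probability at least $\varepsilon/(60d^4)$. Both bounds exceed $e^{-d}$, so

$$\mathbb E_v[\gamma^{\tau_S}]\ge\gamma^{2d}e^{-2d^2}.$$

Lemma 4, (A.10) and $\mathrm{vol}(X)\le2d^4\Delta n$ now give

$$\sum_{u\in E[X]}\mathcal G_S(v,u)\ge\frac{\gamma^{2d}}\Delta\,e^{-2d^2-O(d)}.\tag{A.14}$$

Next we bound the same sum from above, using (A.9). For $i\ge1$, the $i$th factor there is at most $\omega(x_i)$. If $x_i$ is rich, this is (A.12). If $x_i$ is poor, it is adjacent to the deleted vertex $x_{i-1}$, so the resistance is at most $1<\omega(x_i)$.

The initial factor $\mathcal G_S(v,v)$ is at most $2d\,\omega(v)\le2d^4/(\varepsilon\Delta)$. This follows from (A.12) if $v$ is rich, and from the exit path of length at most $2d$ if $v$ is poor. By (A.13),

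$$\sum_{u\in E[X]}\mathcal G_S(v,u)\le\frac{2d^4}{\varepsilon\Delta}\sum_{t\ge d^2/2}\gamma^tZ_{t-1}\le\frac{\gamma^{2d}}\Delta\,e^{O(d)}d^{-d^2/2}.\tag{A.15}$$

For large $d$, (A.14) and (A.15) contradict each other, whatever the values of $\gamma$ and $\Delta$. The total failure probability is at most $8/d+e^{-cd}+O(d^2e^{-d})\le9/d$. □

### A.4 Proof of Corollary 1

At $r=tr_*$, the quantity $\Gamma$ is at most polynomial in $d$, and $q(r)=\varepsilon^{t^2+o(1)}$. The assumptions on $\varepsilon$ therefore give (1) and (2), while (3) holds for large $n$. For $r\ge t'r_*$,

$$q(r)\le e^{-dr^2/8R^2}\le\varepsilon^{t'^2}\le\varepsilon d^{-K},$$

so Theorem 2 applies. This proves the first statement.

For the second, note that $\Delta(r)=(r/r_*)^d\,n/n_*$. If $n/\log n\ge e^{2\delta d}n_*$, then $\Delta(e^{-\delta/2}r_*)\ge e^{3\delta d/2}\log n$. This implies (3), because $\varepsilon^{-2}=e^{o(d)}$.

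If $n\le e^{-\delta d}n_*$, every $r\le e^{\delta/2}r_*$ has $\Delta(r)\le e^{-\delta d/2}\le1/d$. Every larger $r\le\sigma$ has $q(r)\le\varepsilon d^{-K}$, as above. Theorem 2 covers both ranges at once. □

## References

[1] Untitled appendix draft containing Lemmas 1–4 and "Proof of Theorem 4", evidently a precursor of the proof of [2, Theorem 2].

[2] A. Green, S. Balakrishnan, and R. J. Tibshirani. Local spectral clustering of density upper level sets. arXiv:1911.09714v1, 2019.

[3] A. Green, S. Balakrishnan, and R. J. Tibshirani. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 22(247):1–71, 2021.

[4] Z. A. Zhu, S. Lattanzi, and V. S. Mirrokni. A local algorithm for finding well-connected clusters. In *ICML*, pages 396–404, 2013.

[5] K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546, 2014.

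[6] S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh, and L. Wasserman. Cluster trees on manifolds. arXiv:1307.6515, 2013.

[7] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4:359–412, 1993.

[8] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11:1–50, 1997.

[9] M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.

[10] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821, 2010.

[11] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[12] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
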